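# Perfectly Private Controllers and Pairwise Input Unobservability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear plant driven by bounded private loads and operated by a trusted controller that knows the loads causally. Several separate coalitions of users observe linear outputs, such as their own control inputs. A controller is *perfectly private* if the distribution of each coalition's entire record is independent of the loads hidden from it. We prove that such a controller, with bounded closed-loop moments of all orders below one, exists if and only if each load can be stably decoupled from every *pair* of the coalitions concerned. Decoupling from all of them at once is not needed, and prescribed outputs are regulated exactly. For $\ell_1$ adjacency and in the absence of zeros on the unit circle, we also determine, up to constant factors, the least effort for $(\varepsilon,\delta)$-differential privacy over all causal randomized controllers. When pairwise but not joint decoupling is possible, the least mean effort at $\varepsilon=0$ is of order $\log(1/\delta)$, whereas additive noise needs order $1/\delta$. Finally, for three actuators combined through a nonlinearity with non-zero web curvature, perfect privacy is locally achievable with bounded inputs.

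## I. Introduction

The commands that a network controller sends to one user reflect the behavior of the others. Differential privacy [1] quantifies such leakage and has been extended to dynamical systems in [2]. Kawano and Cao [3] relate it to input observability and use the relation to design tracking controllers. Their motivation is a microgrid in which no user should learn, from her own control input, that another user's consumption has changed. They add Gaussian noise to a linear controller and arrive at a trade-off between privacy and control performance. They also ask for randomized controllers with guaranteed performance, in which the dynamics and the randomness are designed together.

This paper determines what such controllers can achieve for linear plants with bounded loads that the controller knows causally. Say that a load is *decoupled* from some coalitions if its impulse can be answered by a decaying trajectory that leaves their outputs and the regulated output at zero. The results are as follows.

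1. Perfect privacy over the infinite horizon, with bounded moments of all orders below one, is possible exactly when each load can be decoupled from every two of the coalitions concerned (Theorem 3.3). The construction has Cauchy tails. A bounded mean is impossible unless all these coalitions can be decoupled at once.
2. For $\ell_1$ adjacency and without zeros on the unit circle, the least effort for $(\varepsilon,\delta)$-differential privacy has four regimes. They correspond to decoupling from all coalitions, from pairs, from single coalitions, and to the failure of even the last (Theorem 3.6). In the second regime, additive noise of any distribution is suboptimal by an unbounded factor.
3. For three actuators combined nonlinearly, a curvature condition removes the heavy tails locally (Theorem 5.1).

Earlier designs of differentially private controllers, including [3]–[6], add noise that is independent of the data. Unobservability is used as a privacy criterion in [7], [8]. Noise that cancels in the quantity of interest appears in consensus [9] and in analog secret sharing [10], where the leakage is small but positive. Perfect sharing of a real number is possible with arithmetic modulo one [11], but a linear plant does not perform this operation.

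The closest precedent comes from probability. Simons [12] showed that the marginals determine the expectation of a sum of two random variables, but not of three. Chen and Shepp [13] gave an example with Cauchy laws. Puccetti, Rigo, Wang and Wang [14] proved that $N$ standard Cauchy variables can add up to a constant $v$ if and only if $|v|\le N\log(N-1)/\pi$. We borrow this phenomenon. These results concern scalar marginals of one sum, while coalitions see overlapping projections of a trajectory. Our main technical step is to treat arbitrary families of linear projections. For a plain sum, the pairwise condition becomes the $Q^2$ condition known from multiparty computation [15].

Section II formulates the problem and derives the necessary conditions. Section III constructs the controllers and determines their cost. Section IV gives examples, Section V treats a nonlinear case, and Section VI concludes.

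**Notations:** $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ the $1$-norm, $\mathbf i$ the imaginary unit, and $\mathrm{TV}$ the total variation distance $\sup_{\mathcal S}|\mathbb P(\mathcal S)-\mathbb P'(\mathcal S)|$. For a sequence $w$, let $\hat w(\zeta):=\sum_{t\ge0}w(t)\zeta^t$. For a signed measure $\nu$, its variation is $|\nu|$, with total mass $\|\nu\|$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the fixed problem data and the moment order, but not on time, the loads, $\varepsilon$ or $\delta$.

## II. Privacy Analysis

### A. Coalitions and Privacy Requirements

Consider the plant

$$
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+Ed(t+1),\qquad x(0)=Ed(0),\\
e(t)&=C_0x(t)+D_0u(t),\\
z_k(t)&=C_kx(t)+D_ku(t),\qquad k=1,\dots,K,
\end{aligned}\tag{1}
$$

and let $w:=[x;u]$. The private signal is any sequence with $d(t)\in[-1,1]^{n_d}$. Its first sample determines the initial error. The columns $E_i$ of $E$ are non-zero. Coalition $k$, which may be a single user, passively observes $z_k$. Channel $d_i$ must be hidden from each coalition in a given non-empty set $\mathcal A_i\subset\{1,\dots,K\}$.

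The output $e$ expresses a hard performance requirement and may be absent. For instance, let $x$ include a copy of a nominal closed loop, and let $e$ be the difference between the actual and nominal regulated outputs. Then $e\equiv0$ means that privacy has no effect on these outputs.

**Definition 2.1.** A *controller* is a sequence of measurable maps $u(t)=\phi_t(d(0),\dots,d(t),\omega)$, where $\omega$ is a random element with a fixed law, such that $e\equiv0$ almost surely for every $d$. Its *effort* of order $p>0$ is

$$J_p:=\sup_{d,t}\mathbb E|w(t)|^p.\qquad\triangleleft$$

This class covers nonlinear, time-varying and randomized feedback. If $E$ has full column rank, every controller can be implemented from state measurements.

**Definition 2.2.** Signals $d,d'$ are *$k$-equivalent* if $d_i=d_i'$ whenever $k\notin\mathcal A_i$. A controller is *perfectly private* if, for each $k$, the whole sequence $z_k$ has the same law under $k$-equivalent signals.

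Given $c>0$, a controller is *$(\varepsilon,\delta)$-differentially private* if

$$\mathbb P_d(z_k\in\mathcal S)\le \mathrm e^{\varepsilon}\,\mathbb P_{d'}(z_k\in\mathcal S)+\delta$$

for every $k$, every measurable $\mathcal S$, and all $k$-equivalent $d,d'$ with $\sum_t|d(t)-d'(t)|_1\le c$. $\triangleleft$

By the monotone class theorem, it suffices to verify these properties on every finite horizon. We also consider the *initial-error problem*, in which both definitions are restricted to signals with $d(t)=0$ for $t\ge1$.

### B. Connection with Input Observability

For $S\subset\{1,\dots,K\}$, let $\mathcal V_S$ be the set of initial states from which $x(t+1)=Ax(t)+Bu(t)$ has an exponentially decaying trajectory $w$ with $e\equiv0$ and $z_k\equiv0$ for all $k\in S$. When the input is unknown, these outputs cannot distinguish such a state from zero. The set $\mathcal V_S$ is the stabilizable weakly unobservable subspace, which is computed by standard geometric algorithms [16]. We use three conditions, each imposed for every $i$:

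- $(\mathrm U_1)$: $E_i\in\mathcal V_{\{k\}}$ for all $k\in\mathcal A_i$.
- $(\mathrm U_2)$: $E_i\in\mathcal V_{\{k,l\}}$ for all $k,l\in\mathcal A_i$, including $k=l$.
- $(\mathrm U_\infty)$: $E_i\in\mathcal V_{\mathcal A_i}$.

Clearly $(\mathrm U_\infty)\Rightarrow(\mathrm U_2)\Rightarrow(\mathrm U_1)$. Define

$$P_S(\zeta):=\begin{bmatrix}I-\zeta A&-\zeta B\\ C_0&D_0\\ C_S&D_S\end{bmatrix},$$

where $C_S,D_S$ stack $C_k,D_k$ for $k\in S$.

**Lemma 2.3.** Suppose $E_i\notin\mathcal V_S$. Then there are $\zeta_0\in\mathbb C$ with $|\zeta_0|\le1$, an integer $\mu\ge0$, a polynomial $b$ vanishing at $\zeta_0$ to order exactly $\mu$, and polynomial row vectors $a_k,\gamma$ such that

$$b\,\hat d_i+\sum_{k\in S}a_k\hat z_k=(\zeta-\zeta_0)^{\mu+1}\gamma\,\hat w\tag{2}$$

for every trajectory with $e\equiv0$ driven by channel $i$ alone. If $P_S$ has constant rank on the unit circle, then $|\zeta_0|<1$.

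If instead $E_i\in\mathcal V_S$, the corresponding decaying trajectory can be chosen with a rational transform.

*Proof.* The trajectories satisfy $P_S\hat w=[E_i\hat d_i;0;\hat z_S]$ as formal power series. Take a Smith form $UP_SV=\operatorname{diag}(f_1,\dots,f_\rho,0)$ over $\mathbb C[\zeta]$, and let $b_j$ be the entries of $U[E_i;0;0]$.

Suppose that $b_j=0$ for $j>\rho$, and that $b_j/f_j$ has no pole in the closed unit disc for $j\le\rho$. Then $\hat q=V[b_1/f_1;\dots;b_\rho/f_\rho;0]$ solves $P_S\hat q=[E_i;0;0]$. The real parts of its coefficients form an exponentially decaying trajectory with a rational transform, so $E_i\in\mathcal V_S$. Conversely, an exponentially decaying solution implies these conditions on the $b_j$.

Hence, if $E_i\notin\mathcal V_S$, the conditions fail for some $j$. Take $\zeta_0=0$ if $j>\rho$. Otherwise take a pole of $b_j/f_j$ in the closed disc, at which $P_S$ loses rank. Multiplying the trajectory equation by row $j$ of $U$ gives (2). ∎

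The lemma provides a linear reconstruction of the load. Let $\mathbb P_s$ be the closed-loop law when $d_i(0)=s$ and all other samples vanish. Suppose that the radius of convergence of $\hat w$ exceeds $|\zeta_0|$ almost surely. Differentiating (2) $\mu$ times at $\zeta_0$ gives

$$\sum_{k\in S}X_k=s\quad\mathbb P_s\text{-a.s.},\qquad X_k:=-\operatorname{Re}\frac{(a_k\hat z_k)^{(\mu)}(\zeta_0)}{b^{(\mu)}(\zeta_0)}.\tag{3}$$

Each $X_k$ is a measurable function of $z_k$ alone. The convergence requirement holds if $w$ decays exponentially. It also holds if $|\zeta_0|<1$ and $J_p<\infty$ for some $p>0$, since then $\mathbb E\sum_t(r^t|w(t)|)^p<\infty$ for all $r<1$. In that case, for $p\ge1$, Minkowski's inequality gives

$$\mathbb E_s|X_k|^p\lesssim J_p.\tag{4}$$

Two summands behave differently from three. Let $S=\{k,l\}$, with the second summand read as zero if $k=l$. Let $s>0$, and suppose that the laws of each of $z_k,z_l$ under $\mathbb P_0$ and $\mathbb P_s$ are within total variation $\Delta$. For every $y$, (3) yields

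$$
\mathbb P_0(X_k\le y)\le\mathbb P_s(X_l\ge s-y)+\Delta\le\mathbb P_0(X_l\ge s-y)+2\Delta=\mathbb P_0(X_k\le y-s)+2\Delta .
$$

Therefore

$$\mathbb P_0(y-s<X_k\le y)\le2\Delta\quad\text{for all }y.\tag{5}$$

In particular, $\Delta=0$ is impossible.

**Proposition 2.4.** Condition $(\mathrm U_2)$ holds if there is a perfectly private controller with $J_p<\infty$ for all $p<1$. It also holds if the initial-error problem has a perfectly private controller under which $w$ decays exponentially almost surely. Condition $(\mathrm U_\infty)$ holds if there is a perfectly private controller with $J_1<\infty$.

*Proof.* Suppose that $E_i\notin\mathcal V_S$, where $S=\{k,l\}\subset\mathcal A_i$ for the first two claims and $S=\mathcal A_i$ for the third. The second claim follows from (5). If $|\zeta_0|<1$, so does the first, and the third follows by taking expectations in (3) for $s=0,1$.

It remains to treat $\zeta_0=\mathrm e^{\mathbf i\vartheta}$. Here constants may depend on the controller. Apply $d_i(t)=s\cos\vartheta t$ with $s\in\{0,1\}$, and evaluate (2) at $\zeta=(1-h)\zeta_0$ for small $h>0$. Since

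$$\operatorname{Re}\sum_t\zeta^t\cos\vartheta t=\sum_t(1-h)^t\cos^2\vartheta t\ge\frac1{2h},$$

the number $\beta:=b(\zeta)\sum_t\zeta^t\cos\vartheta t$ satisfies $|\beta|\gtrsim h^{\mu-1}$. Put $X_k^h:=-\operatorname{Re}\big(a_k(\zeta)\hat z_k(\zeta)/\beta\big)$. For $p\le1$ with $J_p<\infty$, subadditivity gives $\mathbb E|\hat w(\zeta)|^p\lesssim1/h$. Thus (2) becomes

$$\sum_{k\in S}X_k^h=s+Y^h,\qquad \mathbb E|Y^h|^p\lesssim h^{2p-1},\qquad \mathbb E|X^h_k|^p\lesssim h^{(1-\mu)p-1}.$$

The law of each $X_k^h$ is independent of $s$. If $J_1<\infty$, taking expectations gives $1\lesssim h$. This contradiction proves the third claim.

For the first claim, let $\theta:=h^{\mu+1}$ and $(\mu+2)/(\mu+3)<p<1$. The numbers $\chi:=\mathbb E\,\mathrm e^{\mathbf i\theta X_k^h}$ and $\chi':=\mathbb E\,\mathrm e^{-\mathbf i\theta X_l^h}$ do not depend on $s$. Using $|\mathrm e^{\mathbf iy}-1|\le2|y|^p$, we obtain $\chi'\to1$ as $h\to0$, and

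$$|\chi-\mathrm e^{\mathbf i\theta s}\chi'|\lesssim\theta^ph^{2p-1},\qquad s=0,1.$$

Hence $\theta\lesssim\theta^ph^{2p-1}$, that is, $1\lesssim h^{(\mu+3)p-(\mu+2)}$. This fails as $h\to0$. ∎

## III. Perfectly Private Controllers

### A. Motivating Example

Consider an unstable bus supplied by $N\ge3$ generators,

$$x(t+1)=ax(t)+u_1(t)+\dots+u_N(t)+d(t+1),\qquad a>1,\tag{6}$$

where the owner of generator $j$ sees $u_j$. Deadbeat control requires the total supply $v=-ax(t)$. It gives $x(t)=d(t)$, so $|v|\le a$.

The function $-\gamma|\theta|-\mathbf i\beta\theta\log|\theta|$ is the logarithm of the characteristic function of a $1$-stable law whenever $|\beta|\le2\gamma/\pi$ [17]. At each time, draw $Y_1,\dots,Y_N$ independently from this law with

$$\beta=\frac{v}{N(N-1)\log(N-1)},\qquad \gamma=\frac{\pi a}{2N(N-1)\log(N-1)},$$

and set

$$u_j=\frac vN+(N-1)Y_j-\sum_{l\ne j}Y_l .$$

Then $\sum_ju_j=v$, while

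$$\log\mathbb E\,\mathrm e^{\mathbf i\theta u_j}=\mathbf i\theta\Big(\frac vN-\beta(N-1)\log(N-1)\Big)-2(N-1)\gamma|\theta|=-\frac{\pi a|\theta|}{N\log(N-1)}.$$

The state follows its deadbeat trajectory exactly, and each owner sees an i.i.d. Cauchy sequence whose law does not depend on $d$. The scale is the extremal one found in [14]. The load is encoded in the skewness of the noise. We now extend this mechanism to arbitrary plants and coalitions.

### B. Sharing One Sample

The following lemma is proved in the Appendix.

**Lemma 3.1.** Let $V_1,\dots,V_K$ be subspaces of a Euclidean space $H_0$, and let $f:\bigcup_kV_k\to\mathbb R$ be linear on each $V_k$. Then there are $g\in H_0$ and an odd finite signed measure $\nu$ on $H_0$, with all absolute moments finite and $\int y\,\nu(dy)=0$, such that

$$f(\xi)=\langle\xi,g\rangle+\int_0^\infty\Big(\int\sin(r\langle\xi,y\rangle)\,\nu(dy)\Big)\frac{dr}{r^2},\qquad\xi\in\bigcup_kV_k.\tag{7}$$

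The function $f$ need not have a linear extension to $H_0$. The lemma shows that the skewness term of a $1$-stable law always makes up the difference.

**Theorem 3.2.** Let $H$ be a Euclidean space, $\sigma$ a linear functional on $H$, and $\pi_1,\dots,\pi_K$ linear maps on $H$. Suppose that for all $k,l$ there is $q_{kl}\in\ker\pi_k\cap\ker\pi_l$ with $\sigma(q_{kl})=1$. Then for $s\in[-1,1]$ and $R\in[1,\infty]$ there are random vectors $W_s^R\in H$, with laws weakly continuous in $s$, such that $\sigma(W_s^R)=s$ and

$$\mathrm{TV}(\pi_kW_s^R,\pi_kW_{s'}^R)\lesssim|s-s'|/R\quad\text{for every }k,\tag{8}$$

$$\mathbb E|W_s^R|^p\lesssim1+\int_1^Rr^{p-2}dr\quad(p\ge1),\qquad \mathbb P(|W_s^\infty|>r)\lesssim1/r.\tag{9}$$

The constants do not depend on $s,s',R,r$. In particular, the law of $\pi_kW_s^\infty$ is independent of $s$.

*Proof.* Let $H_0:=\ker\sigma$ and $N_k:=H_0\cap\ker\pi_k$. Let $V_k$ be the orthogonal complement of $N_k$ in $H_0$, and put $g_k:=q_{kk}-q_{11}\in H_0$. The vector

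$$g_k-g_l=(q_{kk}-q_{kl})+(q_{kl}-q_{ll})\in N_k+N_l$$

is orthogonal to $V_k\cap V_l$. Hence $f(\xi):=\langle\xi,g_k\rangle$, $\xi\in V_k$, is well defined on $\bigcup_kV_k$. This is where the pairwise hypothesis enters. Take $g,\nu$ from Lemma 3.1.

*Construction.* Consider a Poisson process of points $(y,r)$, $0<r\le R$, with the non-negative intensity $(|\nu|+s\nu)(dy)\,r^{-2}dr$. Let $\Lambda_s^R$ be $sg$ plus the sum of the vectors $ry$, where the part with $r\le1$ is compensated [17]. That part is a centered square-integrable vector, and the remaining part is a finite sum. The exponent of $\Lambda_s^R$, i.e., the logarithm of its characteristic function, is

$$\Phi_s^R(\xi)=\mathbf is\langle\xi,g\rangle+\int_0^R\!\!\int\big(\mathrm e^{\mathbf ir\langle\xi,y\rangle}-1-\mathbf ir\langle\xi,y\rangle1_{r\le1}\big)(|\nu|+s\nu)(dy)\frac{dr}{r^2}.$$

Set $W_s^R:=sq_{11}+\Lambda_s^R$. Then $\sigma(W_s^R)=s$.

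*Privacy.* Since $\pi_kq_{kk}=0$, we have $\pi_kW_s^R=\pi_k(\Lambda_s^R-sg_k)$. This depends only on the orthogonal projection of $\Lambda_s^R-sg_k$ onto $V_k$, whose exponent is

$$\Psi_s^R(\xi):=\Phi_s^R(\xi)-\mathbf isf(\xi),\qquad\xi\in V_k.$$

The measure $|\nu|$ is even, and $\nu$ is odd with zero first moment. Integrating first in $y$ and using (7) gives

$$\Psi_s^\infty(\xi)=-\frac\pi2\int|\langle\xi,y\rangle|\,|\nu|(dy).$$

This proves (8) for $R=\infty$.

For finite $R$, let $s>s'$ and $\alpha:=(s-s')/2$. Since $\Psi_s^R$ is affine in $s$,

$$\Psi_s^R=\Psi+\alpha\Psi_1^R,\qquad\Psi_{s'}^R=\Psi+\alpha\Psi_{-1}^R,\qquad \Psi:=\tfrac{1+s'}2\Psi_1^R+\tfrac{1-s}2\Psi_{-1}^R.$$

All these functions are exponents of infinitely divisible laws. The laws with exponents $\alpha\Psi_{\pm1}^R$ and $\alpha\Psi_{\pm1}^\infty$ differ only through points with $r>R$, whose expected number is $\alpha\|\nu\|/R$. Moreover, $\Psi_1^\infty=\Psi_{-1}^\infty$, and adding a common independent term does not increase total variation. Thus the distance in (8) is at most $2\alpha\|\nu\|/R$.

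*Moments.* The part with $r\le1$ has cumulants of every order bounded uniformly in $s$, and hence bounded moments. For $j\ge0$, the number $n_j$ of points with $2^j<r\le2^{j+1}$ is Poisson with mean at most $2^{-j}\|\nu\|$, so $\mathbb En_j^p\lesssim2^{-j}$. The marks $y$ are independent of $n_j$ and have bounded moments. The sum over this block therefore has $L^p$ norm $\lesssim2^{j(1-1/p)}$. Summing over $2^j<R$ gives the first bound in (9). Finally, for $r\ge1$,

$$\mathbb P(|W_s^\infty|>r)\le\|\nu\|/r+\mathbb E|W_s^r|^2/r^2\lesssim1/r.\qquad∎$$

### C. Controller Design

We apply Theorem 3.2 to a space whose elements are trajectories of the plant.

**Theorem 3.3.** For any plant (1) and any sets $\mathcal A_i$, the following are equivalent.

(a) Condition $(\mathrm U_2)$ holds.

(b) There is a perfectly private controller with $\sup_{d,t}\mathbb P(|w(t)|>r)\le C/r$ for some $C$ and all $r>0$.

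(c) There is a perfectly private controller with $J_p<\infty$ for all $p\in(0,1)$.

(d) The initial-error problem has a perfectly private controller under which $w$ decays exponentially almost surely.

Moreover, a perfectly private controller with $J_1<\infty$ exists if and only if $(\mathrm U_\infty)$ holds.

*Proof.* Clearly (b) implies (c). By Proposition 2.4, each of (c) and (d) implies (a).

Assume (a). For each $i$ and $k,l\in\mathcal A_i$, choose a trajectory $q^i_{kl}$ witnessing $E_i\in\mathcal V_{\{k,l\}}$. Let $H_i$ be their finite-dimensional span, with any inner product. The initial state of $q\in H_i$ has the form $\sigma(q)E_i$, which defines $\sigma$. For $k\in\mathcal A_i$, let $\pi_kq$ be the output sequence $z_k$ of $q$. Theorem 3.2 applies.

At time $\tau$, for each $i$, draw independently $W^{i,\tau}\in H_i$ with the law of $W^\infty_{d_i(\tau)}$. Weak continuity makes these laws a Markov kernel, so the draw can be made measurably. Apply the input component of

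$$w(t)=\sum_i\sum_{\tau=0}^tW^{i,\tau}(t-\tau).\tag{10}$$

This rule is causal. By linearity and $\sigma(W^{i,\tau})=d_i(\tau)$, the sequence (10) is the resulting trajectory of (1), and $e\equiv0$.

The sequence $z_k$ is a fixed function of the $z_k$-outputs of the independent trajectories $W^{i,\tau}$. If $k\in\mathcal A_i$, the law of such an output does not depend on $d_i(\tau)$. Hence the controller is perfectly private.

There is $\lambda\in(0,1)$ such that $|q(t)|\lesssim\lambda^{2t}|q|$ on every $H_i$. By (9), the events $\{|W^{i,\tau}|>r\lambda^{-(t-\tau)}\}$, $\tau\le t$, have total probability $\lesssim1/r$. Outside them, $|w(t)|\lesssim r$. This proves (b). Keeping only the terms with $\tau=0$ in (10) proves (d).

For the last statement, necessity is part of Proposition 2.4. For sufficiency, use $W^{i,\tau}=d_i(\tau)q^i$ in (10), where $q^i$ witnesses $E_i\in\mathcal V_{\mathcal A_i}$. ∎

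**Remark 3.4.** By Lemma 2.3, the controller can be realized as a memoryless randomizer of $d$ followed by a stable finite-dimensional linear filter, which produces the planned trajectory $[x^\circ;u^\circ]$ in (10). If $A+BF$ is Schur stable, applying $u=u^\circ+F(x-x^\circ)$ leaves the trajectories unchanged and makes the loop internally stable. $\triangleleft$

Any finite bound on $d$ reduces to our setting by scaling. Some bound is needed in (d) when $(\mathrm U_\infty)$ fails, because (3) then writes $s$ as a sum of variables with fixed laws.

### D. Cost of Differential Privacy

Heavy tails can be avoided by allowing a small leakage. Let $J_p^*(\varepsilon,\delta)$ be the infimum of $J_p$ over all $(\varepsilon,\delta)$-differentially private controllers, with $\inf\emptyset=\infty$.

Call a controller *additive* if $w$ is a deterministic function of $d$ plus a random sequence whose law does not depend on $d$. This includes linear controllers with data-independent input or output noise of any distribution and any correlation in time. The next assumption is used only for the lower bounds.

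**Assumption 3.5.** For every $i$, the matrix $P_S$ has constant rank on the unit circle for $S=\mathcal A_i$ and for every $S\subset\mathcal A_i$ with one or two elements. $\triangleleft$

**Theorem 3.6.** Let Assumption 3.5 hold, and fix $p\ge1$ and $c>0$. Put $\Theta_1(\delta):=\log(1/\delta)$, and $\Theta_p(\delta):=\delta^{1-p}$ for $p>1$. Uniformly in $\varepsilon,\delta\in[0,1/2]$, with $1/0=\infty$, the least effort is as follows.

| Case | Order of $J_p^*(\varepsilon,\delta)$ |
|---|---|
| $(\mathrm U_\infty)$ holds | $1$ |
| $(\mathrm U_2)$ holds, $(\mathrm U_\infty)$ fails | $\min\{\varepsilon^{-p},\Theta_p(\delta)\}$ |
| $(\mathrm U_1)$ holds, $(\mathrm U_2)$ fails | $\min\{\varepsilon^{-p},\delta^{-p}\}$ |
| $(\mathrm U_1)$ fails | $\infty$ |

In both middle cases, the infimum over additive controllers is of order $\min\{\varepsilon^{-p},\delta^{-p}\}$.

*Proof. Upper bounds.* All constructions have the form (10), so Minkowski's inequality gives $J_p\lesssim\sup\mathbb E|W^{i,\tau}|^p$. The first row follows from Theorem 3.3.

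Under $(\mathrm U_2)$, draw $W^{i,\tau}$ with the law of $W^R_{d_i(\tau)}$. Total variation is subadditive over independent draws. By (8), the laws of $z_k$ under adjacent signals are within distance $\lesssim c/R$. A suitable $R\asymp1/\delta$ gives $(0,\delta)$-differential privacy, and (9) gives $J_p\lesssim\Theta_p(\delta)$.

Under $(\mathrm U_1)$, let $q_k$ witness $E_i\in\mathcal V_{\{k\}}$ for $k\in\mathcal A_i$, and let $q$ be one of these trajectories. For a sample $s$, use

$$W=sq+\sum_{k\in\mathcal A_i}\omega_k(q_k-q)$$

with independent scalars $\omega_k$. Its $z_k$-output is a function of $s-\omega_k$ and of the $\omega_l$ with $l\ne k$. If the $\omega_k$ are Laplace with scale $c/\varepsilon$, changing $s$ to $s'$ changes the probabilities of this output by a factor of at most $\exp(\varepsilon|s-s'|/c)$. If they are uniform on a centered interval of length $c/\delta$, the change in total variation is at most $\delta|s-s'|/c$. The resulting additive controllers are $(\varepsilon,0)$- and $(0,\delta)$-differentially private, with efforts $\lesssim\varepsilon^{-p}$ and $\lesssim\delta^{-p}$, respectively.

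*Lower bounds.* Take an $(\varepsilon,\delta)$-differentially private controller with $J_p<\infty$. Since $x(0)=Ed(0)$, always $J_p\gtrsim1$. It thus suffices to prove each bound when the claimed order is large.

Put $s:=\min\{c,1\}$ and $\Delta:=2(\varepsilon+\delta)$. For $k\in\mathcal A_i$, the laws of $z_k$ under $\mathbb P_0$ and $\mathbb P_s$ are within total variation $\mathrm e^\varepsilon-1+\delta\le\Delta$. By Assumption 3.5, (3) and (4) hold for any set $S$ at which one of the three conditions fails.

If $(\mathrm U_1)$ fails, (3) shows that one coalition distinguishes $\mathbb P_0$ from $\mathbb P_s$ with certainty. This contradicts $\delta<1$.

If $(\mathrm U_2)$ fails, (5) gives $\mathbb P_0(|X_k|\le r)\le4\Delta(r/s+1)$. Taking $r=s/(16\Delta)$ for small $\Delta$ and using (4), we get $J_p\gtrsim\Delta^{-p}$.

Suppose that $(\mathrm U_\infty)$ fails. Take $S=\mathcal A_i$ and $X:=\max_{k\in S}|X_k|$. For $r\ge1$, let $\operatorname{sat}_r$ denote clipping to $[-r,r]$. Applying differential privacy to the positive and negative parts of $\operatorname{sat}_rX_k$, in opposite directions, gives

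$$\mathbb E_s\operatorname{sat}_rX_k-\mathbb E_0\operatorname{sat}_rX_k\le2\varepsilon(\mathbb E_0X+\mathbb E_sX)+2\delta r.$$

The sum $\sum_k\operatorname{sat}_rX_k$ agrees with (3) when $X\le r$, and otherwise differs from it by at most $(K+1)r$. Consequently,

$$s\le2K\varepsilon(\mathbb E_0X+\mathbb E_sX)+2K\delta r+(K+1)r\big[\mathbb P_0(X>r)+\mathbb P_s(X>r)\big].$$

If the first term is at least $s/3$, then $J_p\gtrsim\varepsilon^{-p}$ by (4). Otherwise, the bracket is $\gtrsim1/r$ for $1\le r\le s/(6K\delta)$. For small $\delta$, this gives

$$J_p\gtrsim\int_1^{s/(6K\delta)}r^{p-2}dr\gtrsim\Theta_p(\delta).$$

Finally, let the controller also be additive. Then the law of $X_k$ under $\mathbb P_s$ is its law under $\mathbb P_0$ shifted by a constant $\alpha_k$. By (3), $\sum_k\alpha_k=s$, so some $\alpha_k\ge s/K$. For this $k$, we have $\mathbb P_0(y-\alpha_k<X_k\le y)\le\Delta$ for all $y$. As above, $J_p\gtrsim\Delta^{-p}$. ∎

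## IV. Examples

Consider a network with $N$ generators and no constraint $e$. Coalition $k$ sees the inputs $u_j$, $j\in T_k$, and every load must be hidden from every coalition. Suppose that $A$ has no eigenvalue on the unit circle, that each generator alone can stabilize the plant, and that each $E_i$ excites an unstable mode. The matrix $B$ may have full column rank.

Assumption 3.5 holds because $I-\zeta A$ is invertible on the unit circle and the outputs only select inputs. Also, $E_i\in\mathcal V_S$ exactly when the sets $T_k$, $k\in S$, miss some generator. Hence the controllers of Theorem 3.3 exist if and only if no two coalitions together own all generators.

In particular, let the coalitions be all sets of $n_c\ge1$ generators. For $(0,\delta)$-differential privacy, Theorem 3.6 gives the following orders.

| Coalition size | Mean effort $J_1^*$ | Power $J_2^*$ |
|---|---|---|
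| $n_c<N/2$ | $\log(1/\delta)$ | $\delta^{-1}$ |
| $N/2\le n_c<N$ | $\delta^{-1}$ | $\delta^{-2}$ |
| $n_c=N$ | $\infty$ | $\infty$ |

Additive controllers have the orders of the middle row for every $n_c<N$. For the bus (6), all trajectories $q_{kl}$ can be chosen deadbeat. Then, for $n_c<N/2$, the state satisfies $x(t)=d(t)$ while the joint record of any $n_c$ generators carries no information about $d$.

## V. Toward Nonlinear Plants

The obstruction to a finite mean comes from taking expectations in a linear identity. We now show that a nonlinearity can remove it.

Suppose that three actuators act on a possibly nonlinear plant only through a scalar $v=F(x,u_1,u_2,u_3)$. Let $F$ be smooth, with $F(0)=0$ and $\partial F/\partial u_j(0)\ne0$ for each $j$. Near the origin, solve for $u_3=Z(u_1,u_2,\theta)$, where $\theta:=(x,v)$. With subscripts on $Z$ denoting derivatives in $u_1,u_2$, define

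$$\kappa:=\partial_1\partial_2\log|Z_1/Z_2|.$$

Up to a non-vanishing factor, this is the Blaschke curvature of the web formed by the level curves of $u_1,u_2,Z$ [18].

**Theorem 5.1.** Suppose that $\kappa\neq0$ at the origin. For every $\eta>0$, there are a neighborhood $\Omega$ of $\theta=0$ and a Markov kernel $(m_\theta)_{\theta\in\Omega}$ such that $m_\theta$ is supported in $\{u:|u|\le\eta,\ F(x,u)=v\}$ and its three scalar marginals do not depend on $\theta$.

*Proof.* Rescale the inputs so that $Z_1=Z_2=-1$ at the origin. Then magnify all three by a large common factor, so that $[-10,10]^3$ corresponds to original inputs of norm at most $\eta$. For small $\theta$, we may assume that on $[-10,10]^2$:

- $\kappa,Z_1,Z_2$ do not vanish, and $|Z+u_1+u_2|\le0.1$;
- $(u_1,u_2)\mapsto(Z,u_1-u_2)$ is a diffeomorphism whose image contains a neighborhood of $[-8,8]\times[-1,1]$.

We construct the density of $(u_1,u_2)$ and set $u_3=Z$. Let $\rho$ be a smooth probability density that is positive exactly on the open disc of radius $5$. Let $\rho_\theta$ be the density of $(u_1,u_2)$ when $(Z,u_1-u_2)$ has a fixed smooth probability density that is positive exactly on $(-8,8)\times(-1,1)$. On the support of $\rho_\theta$ we have $|u_1|,|u_2|\le4.55$. Fix also a smooth probability density $\beta$ supported in $[-1/2,1/2]$.

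Let $r_1,r_2$ be the two marginals of $\rho_\theta-\rho_0$. They have zero integral, so

$$\tilde\rho_\theta:=\rho+\rho_\theta-r_1(u_1)\beta(u_2)-\beta(u_1)r_2(u_2)$$

has mass $2$, and its $u_1$- and $u_2$-marginals are independent of $\theta$. The two correction terms are supported in a fixed compact subset of the disc.

Let $r_3$ be the $Z$-marginal of $\tilde\rho_\theta$ minus its value at $\theta=0$. The contribution of $\rho_\theta$ cancels, and $|Z|<7.2$ on the disc. Thus $r_3$ has zero integral and has a primitive $R_3$ supported in $[-7.2,7.2]$. Let $\gamma_\theta$ be the density in $(u_1,u_2)$ of the signed measure with density $R_3\otimes\beta$ in the coordinates $(Z,u_1-u_2)$.

To cancel $r_3$, we transpose a differential left inverse, a device found in [19]. Define

$$\mathcal DG:=\kappa^{-1}(Z_2\partial_1-Z_1\partial_2)\Big(\frac{\partial_1\partial_2G}{Z_1Z_2}\Big).$$

This operator annihilates functions of $u_1$ alone and of $u_2$ alone. For $G=\varphi(Z)$, the fraction equals $\varphi''(Z)+\varphi'(Z)Z_{12}/(Z_1Z_2)$. The vector field $Z_2\partial_1-Z_1\partial_2$ annihilates functions of $Z$, and direct differentiation gives

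$$(Z_2\partial_1-Z_1\partial_2)\frac{Z_{12}}{Z_1Z_2}=\partial_1\frac{Z_{12}}{Z_1}-\partial_2\frac{Z_{12}}{Z_2}=\kappa.$$

Hence $\mathcal D[\varphi(Z)]=\varphi'(Z)$. With $\mathcal D^*$ the formal adjoint, $\mathcal D^*\gamma_\theta$ has zero $u_1$- and $u_2$-marginals, and

$$\int\varphi(Z)\,\mathcal D^*\gamma_\theta=\int\varphi'R_3=-\int\varphi\,r_3 .$$

So $(\tilde\rho_\theta+\mathcal D^*\gamma_\theta)/2$ has mass one, and all three of its marginals are independent of $\theta$.

The corrections are jointly smooth in $(u_1,u_2,\theta)$ and vanish at $\theta=0$, so they tend to zero uniformly. On the supports of the first two, $\rho$ is bounded away from zero. On the support of the third, $\rho_\theta$ is bounded away from zero uniformly in $\theta$. The density is therefore non-negative for small $\theta$. ∎

Any control law for $v$ that keeps $(x,v)$ in $\Omega$ can thus be implemented by drawing $u(t)$ from $m_{\theta(t)}$. The state trajectory is unchanged, the inputs are bounded, and each $u_j$ is an i.i.d. sequence with a fixed law.

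For example, three generators on a radial line with quadratic losses deliver

$$F=u_1+u_2+u_3-bu_1^2-b(u_1+u_2)^2 .$$

Here $\kappa(0)=-4b^2$, so the theorem applies for every $b>0$. The neighborhood $\Omega$ may be small.

## VI. Conclusion

For linear plants with bounded loads known causally to the controller, perfect privacy with bounded moments of all orders below one is equivalent to stable decoupling from pairs of coalitions. For $\ell_1$ adjacency and without zeros on the unit circle, the same subspaces determine the order of the least effort for differential privacy. In these designs the prescribed outputs are unaffected, and the price is paid in the remaining states and inputs.

Our constants are not optimized, and the construction may need exponentially many terms in the number of coalitions. We have not characterized privacy when the controller has only partial measurements. The nonlinear result is local and covers three non-colluding users.

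## Appendix: Proof of Lemma 3.1

Let $\mathcal L$ be the finite set of all intersections of one or more of the $V_k$. For $L\in\mathcal L$, let $Y_L$ be the union of those $V_k$ that contain $L$, and let $\Pi_L$ be the orthogonal projection onto $L^\perp$.

*Step 1: decomposition.* We construct functions

$$\psi_L(\xi)=\langle\xi,g_L\rangle+\chi_L(\Pi_L\xi),$$

where $\chi_L$ is smooth on $L^\perp\setminus\{0\}$ and $\chi_L(t\xi)=t\chi_L(\xi)$ for all real $t$, such that

$$\sum_{M\in\mathcal L,\ M\supseteq L}\psi_M=f\quad\text{on }Y_L.\tag{11}$$

Proceed by downward induction on inclusion. Given $\psi_M$ for all $M\supsetneq L$, define

$$\varrho:=f-\sum_{M\supsetneq L}\psi_M\quad\text{on }Y_L.$$

We have $Y_L+L=Y_L$. Moreover, $\varrho(t\xi)=t\varrho(\xi)$ and $\varrho(\xi+\xi')=\varrho(\xi)+\varrho(\xi')$ for $\xi\in Y_L$ and $\xi'\in L$, because $f$ and each $\psi_M$ have these properties. Let $g_L\in L$ represent the linear function $\varrho|_L$.

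Fix $\xi_0\in Y_L\setminus L$, and let $L_0\supsetneq L$ be the smallest member of $\mathcal L$ containing $L$ and $\xi_0$. A member $M\supseteq L$ contains $\xi_0$ if and only if $M\supseteq L_0$. Hence $Y_L$ and $Y_{L_0}$ coincide near $\xi_0$. There, (11) for $L_0$ gives

$$\varrho=-\sum_{M\supsetneq L,\ \xi_0\notin M}\psi_M .$$

The right side is smooth in a full neighborhood of $\xi_0$ in $H_0$.

Thus, on the intersection of $Y_L$ with the unit sphere of $L^\perp$, the function $\varrho$ is locally the restriction of a smooth function. This intersection is closed, so a partition of unity extends $\varrho$ smoothly to the sphere. The odd part of the extension still agrees with $\varrho$. Extend it homogeneously to obtain $\chi_L$, taking $\chi_L=0$ if $L=H_0$. For $\xi\in Y_L$, we have $\Pi_L\xi\in Y_L$, and so

$$\psi_L(\xi)=\varrho(\xi-\Pi_L\xi)+\varrho(\Pi_L\xi)=\varrho(\xi).$$

This proves (11). For $L=\bigcap_kV_k$, it gives $f=\sum_{M\in\mathcal L}\psi_M$ on $\bigcup_kV_k$.

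*Step 2: integral representation.* Choose $\varphi\in C_c^\infty(0,\infty)$ with $\int\varphi(r)\,dr/r=1$. For $L\ne H_0$, the function $G_L(\xi):=\chi_L(\xi)\varphi(|\xi|)$ on $L^\perp$ is smooth, odd, compactly supported and zero near the origin. Homogeneity gives

$$\chi_L(\xi)=\int_0^\infty G_L(r\xi)\frac{dr}{r^2}.$$

By Fourier inversion, $G_L(\xi)=\int_{L^\perp}\sin\langle\xi,y\rangle\,h_L(y)\,dy$ for a real odd Schwartz function $h_L$. Since $\nabla G_L(0)=0$, we have $\int y\,h_L(y)\,dy=0$.

Let $\nu$ be the sum of the measures $h_L(y)\,dy$, each carried by its subspace $L^\perp$, and let $g:=\sum_Lg_L$. Since $\langle\xi,y\rangle=\langle\Pi_L\xi,y\rangle$ for $y\in L^\perp$, equation (7) follows. ∎
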